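# The cost of MAP estimation in kernel classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare MAP prediction with full Bayesian prediction in Gaussian process classification, when the labels are generated from the prior and the inputs are i.i.d. from an arbitrary distribution. For the logistic likelihood and any kernel with $K(x,x)\le\kappa$, the mean squared error of the MAP class probabilities is at most $O(\sqrt\kappa\log\kappa)$ times the Bayes optimal one, at every sample size. A factor of order $\sqrt\kappa/\log\kappa$ can occur. For any fixed continuous kernel on a compact metric space, however, the ratio tends to one. Finally, for noise-free labels we construct kernels on which the Bayes classifier reaches error $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ examples. From that sample size up to order $\epsilon^{-3}$, every kernel machine that uses the same kernel and a convex non-increasing loss, however tuned, has expected error above $\epsilon$.

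## 1 Introduction

In Gaussian process regression the posterior mode is also the posterior mean, and solving one convex problem gives the Bayes optimal prediction [8]. In classification this coincidence is lost. Jaakkola and Haussler [7] proposed to keep the mode, and obtained by convex duality a class of kernel classifiers containing both logistic regression and support vector machines. This paper asks how much predictive accuracy is given up in that step.

For isotropic inputs in high dimensions the Bayes error can be computed [14], and suitable convex losses come very close to it [1]. Experiments, on the other hand, show that approximations centered at the mode deteriorate when the kernel has a large amplitude [10]. There are general upper bounds for Bayesian prediction [15] and for regularized logistic regression [2, 13], but upper bounds alone do not compare two methods on the same problem. We know of no earlier comparison that holds for all bounded kernels, input distributions and sample sizes.

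We begin with the logistic model and determine the worst ratio of the two risks up to logarithmic factors in the kernel amplitude. We then give a condition on the unlabeled inputs under which the ratio tends to one. Finally, we show that for noise-free labels the whole class of [7] can fall polynomially behind the Bayes classifier. The latent function is drawn from the prior throughout. The proofs are in the appendices.

## 2 Binary classification

Let the inputs $X_1,X_2,\ldots$ be i.i.d., and let $Z$ be an independent zero mean Gaussian process with covariance $K$. The labels $S_i=\pm1$ are generated independently with probabilities $\sigma(S_iZ_i)$, where $Z_i=Z(X_i)$ and $\sigma(z)=(1+e^{-z})^{-1}$. We assume that $K(x,x)\le\kappa$ for some $\kappa\ge1$, and that $K(X_1,X_1)$ is not almost surely zero. The letters $c,C$ denote positive absolute constants, and $C_\kappa$ depends only on $\kappa$.

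Given a training set $\mathcal D$ of $n$ examples, the Bayesian probability of a positive label at a new input $X$ is $E\{\sigma(Z(X))\mid\mathcal D,X\}$. The MAP probability is $\sigma(\hat Z(X))$, where

$$\hat Z(X)=\sum_i\lambda_iS_iK(X,X_i)\tag{1}$$

and the coefficients $0\le\lambda_i\le1$ maximize

$$-\frac12\sum_{i,j}\lambda_i\lambda_jS_iS_jK(X_i,X_j)+\sum_iF(\lambda_i)\tag{2}$$

with $F$ the binary entropy [7]. Other concave potentials $F$ are considered in Section 4.

**Definition 1** *The risk of a method that predicts the probability $p$ at a new input $X$ is $E(p-\sigma(Z(X)))^2$, averaged over $Z$, $\mathcal D$ and $X$. We write $R_n^{\rm Bayes}$ and $R_n^{\rm MAP}$ for the risks of the two methods. The logarithmic risk is defined in the same way from the Bernoulli divergence $KL(\sigma(Z(X))\,\|\,p)$.*

The Bayesian prediction minimizes both risks.

### 2.1 Leverage and effective dimension

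By exchangeability, a risk at sample size $n$ is the expected average leave-one-out loss over $N=n+1$ examples. Given their inputs, choose $\phi_i\in\mathbb R^N$ with $\phi_i^T\phi_j=K(X_i,X_j)$, so that $Z_i=\theta^T\phi_i$ for a standard Gaussian $\theta$. The posterior given all $N$ labels is proportional to $e^{-U}$, where

$$U(\theta)=\tfrac12|\theta|^2-\sum_i\log\sigma(S_i\theta^T\phi_i).$$

The Hessian of $U$ satisfies

$$I\preceq H(\theta)=I+\sum_i\sigma'(\theta^T\phi_i)\phi_i\phi_i^T\preceq A=I+\tfrac14\sum_i\phi_i\phi_i^T.$$

The *leverage* of an example is $h_i=\frac14\phi_i^TA^{-1}\phi_i\in[0,1)$. It does not depend on the labels. In fact $4h_i$ is the posterior variance of $Z_i$ in Gaussian process regression with noise variance 4. Note that $\sum_ih_i=\operatorname{tr}(I-A^{-1})$ can only increase when examples are added. We set

$$d_n=E\sum_ih_i,\qquad \eta_n=\frac1{d_n}\,E\sum_ih_i^2 .$$

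Thus $d_n$ is an effective dimension, and $\eta_n$ is a weighted average of the leverages.

### 2.2 A comparison at every sample size

**Theorem 1** *In the logistic model, for every kernel with $K(x,x)\le\kappa$, every input distribution and every $n$,*

$$\frac{c}{\sqrt\kappa}\,\frac{d_n}{n+1}\;\le\;R_n^{\rm Bayes}\;\le\;R_n^{\rm MAP}\;\le\;C\log(2\kappa)\,\frac{d_n}{n+1}.$$

*In particular, $R_n^{\rm MAP}\le C\sqrt\kappa\,\log(2\kappa)\,R_n^{\rm Bayes}$.*

For fixed $\kappa$, both classification learning curves therefore have the same order as the average posterior variance in regression. The theorem needs no eigenvalue decay and no minimum sample size.

The upper bound rests on a leave-one-out estimate. Let $\hat\theta$ minimize $U$, let $\hat Z_i=\hat\theta^T\phi_i$, and let $\hat Z_i^-$ be the MAP value at $X_i$ when the $i^{th}$ example is left out. The cross-validation bound of [7] controls each change separately, through $|\hat Z_i-\hat Z_i^-|\le\lambda_iK(X_i,X_i)$. The next lemma shows that few of the predicted probabilities can change appreciably.

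**Lemma 1** *For any inputs with $K(X_i,X_i)\le\kappa$ and any labels,*

$$\sum_i\big(\sigma(\hat Z_i)-\sigma(\hat Z_i^-)\big)^2\le16\,(2+\log_2\kappa)\sum_ih_i .$$

Both results are proved in Appendix A. The exponent of $\kappa$ in Theorem 1 cannot be improved, and the loss can persist over a wide range of sample sizes.

**Theorem 2** *For every sufficiently large $\kappa$ there are a distribution on a finite input space and a kernel with $K(x,x)\le\kappa$ such that, in the logistic model,*

$$R_n^{\rm Bayes}\le\frac{C\log\kappa}{n},\qquad R_n^{\rm MAP}\ge\frac{c\sqrt\kappa}{n}\qquad\text{for all }\kappa^2\le n\le\kappa^3 .$$

The construction, in Appendix B, quantifies a picture familiar from Bayes point machines [6]: the mode can lie at one end of an elongated posterior. The MAP value has the wrong sign at the points responsible for the lower bound. Averaging over a Gaussian centered at the mode, as in the Laplace approximation, therefore leaves that bound intact.

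## 3 Agreement with the Bayesian prediction

The usual justification for the mode is that the posterior is nearly Gaussian. Bounds of this kind require the square or the cube of a (possibly effective) dimension to be small compared with $n$ [9, 16]. Prediction needs much less, and the dual formulation shows why.

Let $\bar\theta$ and $\bar Z_i$ be posterior means given all $N$ labels, and define $a_i$ by letting $\sigma(a_i)$ be the posterior mean of $\sigma(Z_i)$. Write $L(a,b)=KL(\sigma(a)\,\|\,\sigma(b))$.

**Lemma 2** *For any inputs and labels,*

$$|\bar\theta-\hat\theta|^2+\sum_iL(a_i,\hat Z_i)+\sum_iL(\hat Z_i,\bar Z_i)=\sum_iL(a_i,\bar Z_i).\tag{3}$$

The posterior mean has the form (1), with coefficients equal to the posterior means of $\sigma(-S_iZ_i)$. Eq. (3) evaluates the duality gap at these coefficients in two ways. Its right hand side involves only one dimensional marginals of the posterior, and is of second order in their variances. This leads to the following result.

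**Theorem 3** *Under the assumptions of Theorem 1,*

$$\frac{R_n^{\rm MAP}}{R_n^{\rm Bayes}}\le1+C_\kappa\,\eta_n\exp\Big(5\sqrt{\kappa\log(1/\eta_n)}\Big).$$

*The same bound holds for the ratio of the logarithmic risks.*

For fixed $\kappa$ the relative loss is at most $\eta_n^{1-o(1)}$ as $\eta_n\to0$. When the leverages are of comparable size, $\eta_n$ is of order $d_n/n$, so $d_n=o(n)$ suffices.

**Corollary 1** *In the logistic model:*

*1) For a fixed continuous kernel on a compact metric space and any fixed input distribution, both ratios in Theorem 3 tend to one.*

*2) Let the kernel and the input distribution vary with $n$, with $1\le K(x,x)\le\kappa$ for a fixed $\kappa$. If $d_n=o(n)$ and $\eta_n=O(d_n/n)$, then the ratio of the excess misclassification rates also tends to one. Here the excess is measured over the error rate of $\operatorname{sign}Z(X)$.*

The first part asks for no smoothness beyond continuity. The proofs for this section are given in Appendix C.

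## 4 Generic kernel classifiers

One may hope to avoid the loss in Theorem 2 by changing the potential in Eq. (2), rescaling the kernel, or adding a bias term. All of these choices share one property.

**Definition 2** *A classifier $\operatorname{sign}g(X)$ is* monotone *for a given kernel and training set if*

$$g(X)=b+\sum_i\lambda_iS_iK(X,X_i)$$

*for a real $b$ and non-negative $\lambda_i$ such that $S_ig(X_i)>S_jg(X_j)$ implies $\lambda_i\le\lambda_j$. When $g(X)=0$ the label is chosen by a fair coin.*

At a maximum of Eq. (2), the margin $S_ig(X_i)$ is a supergradient at $\lambda_i$ of the potential $F$ restricted to $[0,1]$. Every concave potential thus yields a monotone classifier. So does every convex non-increasing loss with a squared norm penalty of any strength, with or without a bias term, including the hard margin machine.

**Theorem 4** *For every sufficiently small $\epsilon$ there are a distribution on a finite input space and a kernel with $1\le K(x,x)\le1+\epsilon$ with the following properties. Let $Z$ be drawn from the prior, let $S_i=\operatorname{sign}Z_i$, and let*

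$$C\epsilon^{-2}\log^2(1/\epsilon)\le n\le\epsilon^{-4}.$$

*1) The Bayes classifier has expected error at most $\epsilon$.*

*2) With probability at least $c$ over $Z$ and the training set, every monotone classifier has error at least $c/(\epsilon^2n)$.*

*The same conclusions hold for logistic labels if $K$ is multiplied by any factor of at least $\epsilon^{-10}$.*

Part 2 holds for all monotone classifiers at once, so the loss and its parameters may be selected with hindsight. Within the stated range, their expected error stays above $\epsilon$ until $n$ is of order $\epsilon^{-3}$. The proof is given in Appendix D.

Long and Servedio [11] defeat convex potentials by adding label noise. Here the labels may be noise-free, and the kernel is exactly the covariance of the target. The mechanism is closer to the bias of mode-based estimates in random effects models [4]. To compensate for such a bias, the classifier puts a very large weight on a feature that has almost no effect on the labels. It then misclassifies the rare inputs at which this feature is somewhat larger.

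The form of the rule (1) is not at fault. In the logistic model the label is the sign of $Z(X)$ plus independent logistic noise. This sum has a log-concave posterior, so each side of its mean has probability at least $1/e$ [12]. As in [5], the sign of the posterior mean therefore has at most $e-1$ times the Bayes error. The posterior mean has the form (1), but its coefficients depend on the uncertainty of each margin as well as on its size.

## 5 Discussion

In the logistic model, the worst case cost of using the mode is governed by the prior standard deviation $\sqrt\kappa$ of the latent function, whatever the dimension or the input distribution. For a fixed continuous kernel on a compact space the cost eventually disappears. When the labels are nearly deterministic it can be polynomially large for every choice of potential. This supports the proposal in [7] to let the observations update the kernel.

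Several questions remain. Theorems 1 and 2 differ by a factor $\log^2\kappa$. Our constant $C_\kappa$ is exponential in $\kappa$, and the constant $c$ in Theorem 4 is very small. That theorem does not cover classifiers built on a different kernel, or those whose coefficients depend on approximate posterior variances. We do not know whether any of the standard Gaussian approximations stays within a constant factor of the Bayes risk uniformly in $\kappa$.

## A Proofs of Lemma 1 and Theorem 1

We use throughout that $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. The latter is the self-concordance property exploited in [2].

**Proof of Lemma 1.** We have $\lambda_j=\sigma(-S_j\hat Z_j)$. Put $D_j=\sigma'(\hat Z_j)=\lambda_j(1-\lambda_j)$. Fix $i$, let $\hat\theta+u$ minimize $U$ with its $i^{th}$ term deleted, and let

$$\Delta_i=-S_iu^T\phi_i=S_i(\hat Z_i-\hat Z_i^-).$$

The gradient of the reduced objective is $\lambda_iS_i\phi_i$ at $\hat\theta$ and zero at $\hat\theta+u$. Moreover,

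$$(\sigma(z+x)-\sigma(z))\,x\ge\sigma'(z)|x|(1-e^{-|x|})\ge\sigma'(z)\psi(x),\qquad\psi(x)=\frac{x^2}{1+|x|}.$$

Taking the inner product of the difference of the two gradients with $u$ gives

$$|u|^2+\sum_{j\ne i}D_j\psi(u^T\phi_j)\le\lambda_i\Delta_i.\tag{4}$$

It follows that $\Delta_i\ge0$ and $|u|\le\lambda_i\sqrt\kappa$, and hence

$$|u^T\phi_j|\le\kappa\lambda_i\quad\text{for all }j.\tag{5}$$

We may assume $\Delta_i>0$. Put $t=\min(1,\Delta_i)$, $\tilde u=tu/\Delta_i$ and $\rho=1/(1-\lambda_i)$. The left side of Eq. (4) is convex in $u$ and vanishes at zero, so at $\tilde u$ it is at most $\lambda_it$. Also,

$$|\sigma(\hat Z_i)-\sigma(\hat Z_i^-)|\le\sigma(S_i\hat Z_i)(1-e^{-\Delta_i})\le t/\rho.\tag{6}$$

Divide the examples into the classes $I_k=\{j:2^{-k-1}<D_j\le2^{-k}\}$, $k\ge2$. Let $A_k=I+\frac14\sum_{j\in I_k}\phi_j\phi_j^T$, and for $j\in I_k$ let $h_j'=\frac14\phi_j^TA_k^{-1}\phi_j$. Then

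$$\sum_{j\in I_k}h'_j=\operatorname{tr}(I-A_k^{-1})\le\sum_jh_j.$$

Suppose $i\in I_k$. Every $j\in I_k$ has $D_j\ge\lambda_i/(2\rho)$, so the numbers $M_j=\tilde u^T\phi_j$ satisfy

$$\sum_{j\in I_k\setminus\{i\}}\psi(M_j)\le2\rho t.$$

Since $\psi(x)\ge|x|-1$, this and Eq. (5) give $1+|M_j|\le4\min(\rho,\kappa)$ for these $j$. Therefore

$$\tilde u^TA_k\tilde u\le t+\tfrac14t^2+2\rho\min(\rho,\kappa)\,t\le4\rho\min(\rho,\kappa)\,t .$$

By Cauchy-Schwarz, $t^2=(\tilde u^T\phi_i)^2\le4h_i'\,\tilde u^TA_k\tilde u$. Using $t\le\min(1,\kappa\lambda_i)$ we get

$$\frac{t^2}{\rho^2}\le16h_i'\min(1,\kappa\lambda_i)\min(1,\kappa(1-\lambda_i))\le16h_i'\min(1,2\kappa D_i).$$

Combine this with Eq. (6), sum over each class, and use $\sum_{k\ge2}\min(1,\kappa2^{1-k})\le2+\log_2\kappa$. □

**The upper bound.** Let $E_\pi$ denote posterior expectation given all $N$ labels. Integration by parts gives

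$$E_\pi\nabla U=0,\qquad E_\pi\nabla U\,\theta^T=I,\qquad E_\pi\nabla U\nabla U^T=E_\pi H\preceq A.$$

By Cauchy-Schwarz (the Cramér-Rao inequality), the posterior covariance is at least $A^{-1}$. Since $\nabla U(\hat\theta)=0$,

$$N=E_\pi(\theta-\hat\theta)^T\nabla U(\theta)=E_\pi|\theta-\hat\theta|^2+\sum_iE_\pi(\sigma(Z_i)-\sigma(\hat Z_i))(Z_i-\hat Z_i).$$

The first term on the right is at least $\operatorname{tr}A^{-1}$, and $\sigma'\le1/4$. Hence

$$\sum_iE_\pi(\sigma(Z_i)-\sigma(\hat Z_i))^2\le\tfrac14\sum_ih_i.$$

Together with Lemma 1 this yields $NR_n^{\rm MAP}\le33(2+\log_2\kappa)d_n$.

**The lower bound.** We use the standard two point method. Fix the inputs and an index $i$ with $\phi_i\neq0$. Let

$$A_-=A-\tfrac14\phi_i\phi_i^T,\qquad v=\phi_i^TA_-^{-1}\phi_i,\qquad u=A_-^{-1}\phi_i/v.$$

Then $u^T\phi_i=1$, $v\le|\phi_i|^2$, and $h_i=v/(4+v)\le\min(1,v)$.

Given $Z_i=z$, write $\theta=zu+\xi$. The vector $\xi$ is Gaussian on $\phi_i^\perp$ with identity covariance and mean $-zu_\perp$, where $u_\perp$ is the projection of $u$ on $\phi_i^\perp$. Consider the joint law of $\xi$ and the labels $\{S_j\}_{j\ne i}$. By the chain rule and $L(a,b)\le(a-b)^2/8$, the divergence between these laws at $z$ and at $z+t$ is at most

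$$\frac{t^2}2|u|^2+\frac{t^2}8\sum_{j\ne i}(u^T\phi_j)^2=\frac{t^2}{2v}.\tag{7}$$

Take $t=\min(1,\sqrt v)$. By Pinsker's inequality the two laws are within total variation $1/2$.

Let $r(z)$ be the squared error risk, conditional on $Z_i=z$, of any prediction based on the other labels. Let $\tau=\min(1,|\phi_i|)\ge t$. For $-\tau\le z\le0$ we obtain

$$r(z)+r(z+t)\ge\tfrac14(\sigma(z+t)-\sigma(z))^2\ge\tfrac14\sigma'(1)^2t^2 .$$

The prior density of $Z_i$ is at least $c/|\phi_i|$ on $[-\tau,\tau]$. Integrating over $z$, the risk is at least $c\,t^2\tau/|\phi_i|\ge c\,h_i/\sqrt\kappa$. Averaging over $i$ and the inputs completes the proof. □

## B Proof of Theorem 2

Let $s=\lfloor\sqrt{\kappa/5}\rfloor$, $\ell=6\log s$ and $J=\lceil4\log_2s\rceil$. We identify the inputs with feature vectors in a space with orthonormal basis $e_0,f_1,\ldots,f_s$, and write $\theta_0,\theta_1,\ldots,\theta_s$ for the coordinates of $\theta$.

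With probability $1-s^{-2}$ the input is $e_0$. Otherwise we choose a block $k\in\{1,\dots,s\}$ uniformly and a level $j\in\{0,\ldots,J\}$ with probability $\pi_j\propto2^{-j}$, and the input is

$$s(f_k+e_0)+j\ell\,e_0 .$$

For large $\kappa$ its squared norm is at most $5s^2\le\kappa$. The expected number of training examples in a block is $m=n/s^3$, which lies in $[s,s^4]$.

**The Bayes risk.** It suffices to bound the risk of one method. At $e_0$, predict the observed frequency of positive labels, which contributes $O(1/n)$. At level $j$ of a block, predict the frequency at the highest level $j'\le j$ of that block present in the training set. Such a level exists except with probability at most $e^{-m/2}$.

Given $\theta_0$, each latent value in a block has density at most $1/s$. A frequency based on $\nu$ examples therefore has mean squared error at most $1/(s\nu)$. For the same reason, the true probabilities at levels $j'$ and $j$ differ in mean square by at most $\ell(j-j')/s$.

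The count $\nu$ at level $j$ satisfies $E\{1/\nu;\,\nu\ge1\}\le2/(m\pi_j)$. The difference $j-j'$ is at most the number of empty levels up to $j$. The risk conditional on a block input is thus at most

$$\sum_j\pi_j\Big(\frac{C}{sm\pi_j}+\frac{C\ell}s\sum_{l\le j}e^{-m\pi_l}\Big)+e^{-m/2}\le\frac{C\log s}{sm}.$$

Here we used $\sum_{j\ge l}\pi_j\le2\pi_l$ and $\sum_l\pi_le^{-m\pi_l}\le C/m$. Multiplying by $s^{-2}$ gives $R_n^{\rm Bayes}\le C\log\kappa/n$.

**The MAP risk.** Let $W$ be the $e_0$ coordinate of the MAP solution on $n$ examples. Comparison with the objective at zero gives $|W|\le\sqrt{2n}$. Suppose $e_0$ occurs $n_0$ times, with a fraction $\hat p$ of positive labels. Stationarity in the direction $e_0$ gives

$$|W-n_0(\hat p-\sigma(W))|\le2s(n-n_0).$$

With probability tending to one as $\kappa\to\infty$, we have $n-n_0\le2n/s^2$, and then $\sigma(W)=\hat p+O(1/s)$. Given $\theta_0\in[2,3]$, therefore, $W\ge1$ with probability tending to one.

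Fix a block $k$ and let $j^*=\lceil\log_2m\rceil\le J$. The expected number of its examples at levels $j\ge j^*$ is at most 2. Hence, with probability at least $c$, we have $\theta_0\in[2,3]$ and $\theta_k\le-4$, and all these levels are empty. All latent values in the block are then below $-s/2$. After removing an event of probability $o(1)$, we may also assume that $W\ge1$ and that the block has at most $2m$ examples, all labeled negative.

Let $g$ be the MAP value at level $j^*-1$. The MAP values increase with the level, so each example in the block has $\lambda_i\le e^g$. The $f_k$ coordinate of the solution is $-s\sum\lambda_i\ge-2mse^g$, the sum being over the block. Thus

$$g\ge sW-2ms^2e^g\ge s-2s^6e^g .$$

This is impossible if $g\le-\ell$. So the MAP value $g+\ell W$ at level $j^*$ is positive, while the true probability there is at most $\sigma(-s/2)$. The inputs at level $j^*$ have total probability $s^{-2}\pi_{j^*}\ge s/(4n)$, which gives $R_n^{\rm MAP}\ge cs/n$. □

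## C Proofs for Section 3

**Proof of Lemma 2.** Subtracting $\nabla U(\hat\theta)=0$ from $E_\pi\nabla U=0$ gives

$$\bar\theta-\hat\theta=\sum_i(\sigma(\hat Z_i)-\sigma(a_i))\phi_i.$$

Direct calculation shows that

$$L(a_i,\bar Z_i)=L(a_i,\hat Z_i)+L(\hat Z_i,\bar Z_i)+(\sigma(\hat Z_i)-\sigma(a_i))(\bar Z_i-\hat Z_i).$$

By the first identity, the last terms sum to $|\bar\theta-\hat\theta|^2$. □

To prove Theorem 3 we bound all error terms by the function

$$\Psi(\theta)=\sum_i\sigma'(\theta^T\phi_i)\,Q_i(\theta)^2,\qquad Q_i(\theta)=\phi_i^TH(\theta)^{-1}\phi_i .$$

The curvature of the likelihood has no uniform lower bound. The next lemma shows that the examples with small curvature spoil only a subspace of small dimension.

**Lemma 3** *For any $\theta$ and any $R\ge0$, with $T=\{j:|\theta^T\phi_j|>R\}$,*

$$\Psi(\theta)\le32e^{2R}\sum_ih_i^2+4\kappa\sum_{j\in T}h_j .$$

**Proof:** Let $G=\frac14A^{-1/2}\big(\sum_{j\in T}\phi_j\phi_j^T\big)A^{-1/2}$. Then $0\preceq G\preceq I$ and $\operatorname{tr}G=\sum_{j\in T}h_j$. Let $\Pi$ project on the eigenvectors of $G$ with eigenvalues above $1/2$. Its rank $k$ is at most $2\operatorname{tr}G$.

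Since $\sigma'(z)\ge e^{-|z|}/4$, we have $H\succeq e^{-R}A^{1/2}(I-G)A^{1/2}$, and so

$$H_1=H+e^{-R}A^{1/2}\Pi A^{1/2}\succeq\tfrac12e^{-R}A .$$

The matrix $P=H^{-1}-H_1^{-1}$ has rank at most $k$ and satisfies $0\preceq P\preceq H^{-1}\preceq I$. Consequently,

$$Q_i\le8e^Rh_i+\phi_i^TP\phi_i,\qquad\phi_i^TP\phi_i\le\kappa,\qquad\sum_i\sigma'(\theta^T\phi_i)\,\phi_i^TP\phi_i\le\operatorname{tr}(HP)\le k .$$

Squaring the first inequality and applying the other two proves the lemma. □

**Proof of Theorem 3.** Let $\sigma(a_i^-)$ be the Bayesian prediction at $X_i$ from the other $n$ labels. The difference between the two logarithmic risks is $N^{-1}E\sum_iL(a_i^-,\hat Z_i^-)$. The difference between the squared risks is $N^{-1}E\sum_i(\sigma(a_i^-)-\sigma(\hat Z_i^-))^2$, which is smaller by Pinsker's inequality. By Theorem 1 and Pinsker's inequality again, both Bayes risks are at least $c\,d_n/(N\sqrt\kappa)$. It is therefore enough to prove, with $R=\sqrt{2\kappa\log(1/\eta_n)}$, that

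$$E\sum_iL(a_i^-,\hat Z_i^-)\le C_\kappa\,e^{3R}\eta_nd_n.\tag{8}$$

*The posterior marginals.* The Brascamp-Lieb inequality [3] states that under a density proportional to $e^{-U}$ with positive definite Hessian $H$, the variance of $\theta^T\phi$ is at most the mean of $\phi^TH^{-1}\phi$. The posterior variance $V_i$ of $Z_i$ thus satisfies $V_i\le E_\pi Q_i\le\kappa$. The bound $\kappa$ also holds under every linear tilt of the posterior, which gives

$$E_\pi e^{t(Z_i-\bar Z_i)}\le e^{t^2\kappa/2}\quad\text{for all }t.$$

The marginal of $Z_i$ is log-concave, so its fourth central moment is at most $CV_i^2$ [12]. Taylor's formula and Cauchy-Schwarz then give $E_\pi e^{\pm(Z_i-\bar Z_i)}\le1+C_\kappa V_i$. The interval

$$\big[-\log E_\pi e^{-Z_i},\ \log E_\pi e^{Z_i}\big]$$

therefore has length at most $\min(\kappa,C_\kappa V_i)$. It contains $\bar Z_i$ and $a_i$ by Jensen's inequality. It has $a_i^-$ as an endpoint, because $1/\sigma(S_ia_i^-)=E_\pi\{1/\sigma(S_iZ_i)\}$.

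Let $\Gamma$ be the common value of the two sides of Eq. (3). The preceding paragraph gives

$$\Gamma+\sum_i\sigma'(a_i)(a_i^--a_i)^2\le C_\kappa\sum_i\sigma'(\bar Z_i)V_i^2\le C_\kappa E_\pi\Psi(\theta).\tag{9}$$

For the second inequality we used

$$(E_\pi Q_i)^2\le E_\pi\{\sigma'(Z_i)Q_i^2\}\,E_\pi\{1/\sigma'(Z_i)\}$$

together with $\sigma'(\bar Z_i)/\sigma'(Z_i)\le e^{|Z_i-\bar Z_i|}$.

Given only the inputs, $\theta$ is standard Gaussian, so $P(|Z_j|>R)\le2e^{-R^2/(2\kappa)}=2\eta_n$. The leverages depend only on the inputs, and Lemma 3 gives

$$E\Psi(\theta)\le C_\kappa e^{2R}\eta_nd_n.\tag{10}$$

*The leave-one-out modes.* By Eqs. (4) and (5), the change $u$ caused by deleting the $i^{th}$ example satisfies

$$u^TH(\hat\theta)u\le(1+\kappa)\Delta_i+\Delta_i^2/4\le3\kappa\Delta_i.$$

Cauchy-Schwarz gives $\Delta_i\le3\kappa Q_i(\hat\theta)$, so

$$\sum_i\sigma'(\hat Z_i)\Delta_i^2\le9\kappa^2\Psi(\hat\theta).\tag{11}$$

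We apply Lemma 3 to $\hat\theta$ with threshold $R+1$. If $|\hat Z_j|>R+1$, then either $|\bar Z_j|>R$ or

$$L(\hat Z_j,\bar Z_j)\ge L(R+1,R)\ge e^{-R-1}/8.$$

By Lemma 2 there are at most $8e^{R+1}\Gamma$ indices of the second kind. Given the inputs, the first possibility has probability at most $2\eta_n$. Indeed, by Jensen's inequality the moment generating function of $\bar Z_j$ is at most that of $Z_j$. With Eqs. (9) and (10) we obtain

$$E\Psi(\hat\theta)\le C_\kappa e^{3R}\eta_nd_n.\tag{12}$$

*Combining the terms.* Write $L(a,b)=(b-a)^2w(a,b)$, where

$$w(a,b)=\int_0^1(1-t)\,\sigma'(a+t(b-a))\,dt.$$

Shifting each argument by at most $\kappa$ multiplies $w$ by at most $e^\kappa$. Moreover, $w\le L$ if $|a-b|\ge1$, and $w\le e\min(\sigma'(a),\sigma'(b))$ otherwise. Hence

$$L(a_i^-,\hat Z_i^-)\le C_\kappa\Big[L(a_i,\hat Z_i)+\sigma'(a_i)(a_i^--a_i)^2+\sigma'(\hat Z_i)\Delta_i^2\Big].$$

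By Lemma 2 the first terms sum to at most $\Gamma$. Eqs. (9)–(12) now give Eq. (8). □

**Proof of Corollary 1.** 1) Partition the input space into finitely many cells of diameter at most $\delta$ in the feature space. Suppose the cell of $X_i$ contains $\nu$ of the $N$ inputs. Their average feature vector $\bar\phi$ satisfies $\bar\phi\bar\phi^T\preceq4A/\nu$, and so $h_i\le\delta^2/2+2/\nu$.

For any fixed $\nu_0$, the expected number of inputs in cells with $\nu<\nu_0$ tends to zero. Since $d_n$ is positive and non-decreasing, $\limsup\eta_n\le\delta^2/2+2/\nu_0$. As $\delta$ and $\nu_0$ are arbitrary, $\eta_n\to0$.

2) Put $h=d_n/N$. In the notation of Eq. (7), the laws of the other labels given $Z_i=z$ and given $Z_i=-z$ are within total variation $1/2$ for $0<z\le t/2$. Predicting the wrong sign at $\pm z$ adds $\tanh(z/2)$ to the error rate. Integrating over $z$ and averaging shows that the excess rate of the Bayes classifier is at least $ch/\sqrt\kappa$.

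Let $p$ and $\hat p$ be the Bayesian and MAP probabilities at a new input. The MAP error rate exceeds the Bayes rate by the mean of $|2p-1|$ over the event that the two predicted labels differ. On this event $|p-\frac12|\le|p-\hat p|$. For any $\tau>0$ the difference of the rates is thus at most

$$2\tau\,P\big(|p-\tfrac12|\le\tau\big)+\frac2\tau\,E(p-\hat p)^2.$$

Take $\tau=h^{5/6}$. Since $K(x,x)\ge1$, the event $|\sigma(Z(X))-\frac12|\le2h^{1/3}$ has probability $O(h^{1/3})$. So does the event $|p-\sigma(Z(X))|>h^{1/3}$, by Theorem 1. Finally, Eq. (8) gives $E(p-\hat p)^2\le h^{2-o(1)}$. The difference of the rates is at most $h^{7/6-o(1)}=o(h)$. □

## D Proof of Theorem 4

**The construction.** Let $\Phi$ be the standard normal distribution function, and fix the constants

$$q=\Phi(-9)/2,\qquad\omega=20/q,\qquad T=3000/q.$$

Put $B=\lceil\epsilon^{-2}\rceil$, $\delta=B^{-1/2}$ and $n_0=C_0B\log^2B$, where $C_0$ is a sufficiently large constant.

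The inputs form families $j=0,\ldots,\lceil\log_2B\rceil$, which lie in mutually orthogonal subspaces. Each family has its own orthonormal vectors $e_0,e_1,f_1,\ldots,f_{2B}$ and consists of $2B$ blocks.

- A *light* block $k\le B$ has a common point $f_k+2e_0$ of probability $p$, and a rare point $f_k+2e_0+T\delta e_1$ of probability $r_j=2^{-j}/(T^2n_0)$.
- A *heavy* block $k>B$ has a single common point $2f_k+e_0+\delta e_1$, of probability $\omega p$.

Normalization determines $p$, which is of order $1/(B\log B)$. An input is one of these points multiplied by an independent uniform sign, its *orientation*. The kernel is the inner product divided by 5, so its diagonal lies in $[1,1+\epsilon]$ for small $\epsilon$. Rescaling the kernel affects neither the noise-free labels nor Definition 2, and we omit the factor 5 below.

**The Bayes error.** Predict from the first training example at the common point of the same block, correcting for orientation. Such an example is missing with probability at most $e^{-n_0p}\le1/B$. Otherwise only a rare point can be misclassified. The rare points have total probability at most $2B/(T^2n_0)$, and each differs in sign from its common point with probability at most $T\delta$. The expected error is therefore at most $\epsilon/2$.

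**A typical sample.** Choose the family $j$ with $2^{j-1}n_0<n\le2^jn_0$. With constant probability, the coordinates of $\theta$ along its vectors $e_0$ and $e_1$ satisfy $\theta_0\in[3,4]$ and $\theta_1\in(0,1]$. Call a light block *clean* if its rare point is absent from the training set. Given such $\theta_0,\theta_1$, Chernoff bounds show that the following hold in this family with probability $1-o(1)$, where $m=np/3$.

1. In each orientation, every light block has between $m$ and $2m$ examples, and every heavy block has between $\omega m$ and $2\omega m$.
2. At most $2B/T^2$ light blocks are not clean.
3. At least $qB$ clean blocks have $Z>0$ at both points, and at least $qB$ have $Z<0$ at both.
4. At most $B/8$ heavy blocks have $Z<0$. Here we use $\Phi(-3/2)<1/8$.

Fix a monotone classifier $g$, and call an input $x$ *bad* if $g(x)Z(x)\le0$. We claim that in one of the two groups of item 3, every block contains a bad input. The bad inputs then have probability at least $qBr_j/2\ge qB/(4T^2n)$. The classifier errs at each of them with probability at least $1/2$, so the claim proves part 2.

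Suppose instead that the positive group has a block $\mathcal P$, and the negative group a block $\mathcal Q$, with no bad input.

**The equations.** Let $\phi_i$ be the point of the $i^{th}$ example before orientation, and let $s_i$ be the sign of $Z$ there. Then $g(x)=b+w^Tx$, with $w=\sum_i\lambda_is_i\phi_i$. The margin of the example is $\mu_i+S_ib$, where $\mu_i=s_iw^T\phi_i$.

Let $I$ and $I'$ be two sets of examples, with $s_i$ constant on each. Suppose $I$ has at most $\nu$ examples in each orientation and $I'$ has at least $\nu'$. If every $\mu_i$ in $I$ exceeds every $\mu_i$ in $I'$, then monotonicity, applied to the two labels separately, gives

$$\sum_{i\in I}\lambda_i\le\frac\nu{\nu'}\sum_{i\in I'}\lambda_i.\tag{13}$$

Let $F_k$ be the sum of $\lambda_is_i$ over block $k$. Let $F_L$, $F_H$ and $F_R$ be the corresponding sums over all light blocks, all heavy blocks and all rare examples of the family. With $W=w^Te_0$ and $\beta=\delta\,w^Te_1$, we have

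$$W=2F_L+F_H,\qquad B\beta=F_H+TF_R.\tag{14}$$

At the common point of a light block, at its rare point, and at a heavy point, $w^T\phi$ equals respectively

$$F_k+2W,\qquad F_k+2W+T\beta,\qquad4F_k+W+\beta .$$

Put $u=F_{\mathcal P}\ge0$, $v=-F_{\mathcal Q}\ge0$ and $\Lambda=u+v$. If neither orientation of a point $\phi$ is bad, then $w^T\phi$ has strictly the correct sign. Hence $\mu_{\mathcal P}=u+2W$ and $\mu_{\mathcal Q}=v-2W$ are positive, and so are $\mu_{\mathcal P}+T\beta$ and $\mu_{\mathcal Q}-T\beta$. Since $\mu_{\mathcal P}+\mu_{\mathcal Q}=\Lambda$,

$$0<\mu_{\mathcal P}<\Lambda,\qquad2|W|<\Lambda,\qquad T|\beta|<\Lambda.\tag{15}$$

**An upper bound on $F_H$.** Every light block has $|F_k|\le3\Lambda$. Otherwise, by Eq. (15), its examples with $s_i=\operatorname{sign}F_k$ would have $\mu_i>\Lambda>\mu_{\mathcal P}$. Eq. (13) would then give $|F_k|\le2u$, a contradiction.

Since $\theta_1>0$, a rare point is negative only if its whole block is negative. In that case its examples have total weight at most $|F_k|$. Thus $F_R\ge-6B\Lambda/T^2$, and Eqs. (14) and (15) give

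$$F_H\le7B\Lambda/T,\qquad F_L\ge-4B\Lambda/T.\tag{16}$$

**The light blocks.** Apply Eq. (13) to a clean positive block and $\mathcal P$. If $F_k>u$ it gives $F_k\le2u$, so $F_k\le2u$ in all cases. In the same way, comparison with $\mathcal Q$ shows that every clean negative block has $F_k\le-v/2$. Therefore

$$-\frac{4\Lambda}T\le\frac{F_L}B\le2u-\frac{qv}2+\frac{6\Lambda}{T^2}.$$

Substituting $v=\Lambda-u$ and the value of $T$ yields

$$u\ge q\Lambda/10,\qquad\text{and hence}\qquad|\beta|\le u/4 .$$

**The heavy blocks.** Every heavy block has $\mu_k\ge\mu_{\mathcal P}$. Otherwise Eq. (13) would give $|F_k|\ge\omega u/2\ge\Lambda$, and then $\mu_k\ge4\Lambda-|W|-|\beta|>\Lambda$, contrary to Eq. (15).

For a positive heavy block this says that $4F_k\ge u+W-\beta$. Since $W>-u/2$ and $|\beta|\le u/4$, it follows that

$$4F_k\ge u/4\qquad\text{and}\qquad4F_k\ge W+\beta .$$

Let $k$ be the positive heavy block with the smallest $F_k$, and let $l$ be any negative heavy block. If $\mu_l>\mu_k$, Eq. (13) gives $|F_l|\le2F_k$. If not, then $4|F_l|\le4F_k+2(W+\beta)\le12F_k$. In both cases $|F_l|\le3F_k$. By item 4,

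$$F_H\ge\Big(\frac78-\frac38\Big)BF_k\ge\frac{Bu}{32}\ge\frac{qB\Lambda}{320}>\frac{7B\Lambda}T .$$

This contradicts Eq. (16) and proves the claim.

**Logistic labels.** If the kernel is multiplied by at least $\epsilon^{-10}$, each label differs from the sign of $Z$ with probability $O(\epsilon^5)$. This adds $O(\epsilon^5)$ to the error of the rule used for part 1. Since $n\le\epsilon^{-4}$, all training labels agree with the sign of $Z$ with probability $1-O(\epsilon)$. On that event the claim is unchanged, and a bad input is still misclassified with probability at least $1/2$. □
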